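\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Global Convergence\\ in Overparameterized Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Adversarial Networks (GANs) are trained by Gradient Descent/Ascent (GDA), which need not converge on a non-convex game. Balaji et al.\ (2021) proved that it does converge, globally and geometrically, for a wide one-hidden-layer ReLU generator and a linear discriminator. Their proof compares GDA with a linearized dynamical system. We give a short proof that needs no linearization. The residual obeys an exact recursion driven by a symmetric matrix, and so every GDA step contracts one fixed norm. The spectrum of that matrix is bounded using the homogeneity of the ReLU and a count of activation changes. The only outside tools are Chernoff's bound and the standard estimate for the extreme singular values of a Gaussian matrix. We recover the theorem in full, including its step sizes, rate and success probability. The argument also lowers the required width from order $md^4\log^3 d$ to order $m$ at a suitable initialization scale, where $m$ and $d$ are the output and latent dimensions.
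\end{abstract}

\section{Introduction}

A GAN \citep{goodfellow} learns a distribution through a game between a generator and a discriminator, both updated by gradient steps. In supervised learning, gradient descent on a wide network can be analyzed by showing that the loss falls so quickly that the weights never move far \citep{du,allenzhu,chizat,oymak}. That argument does not transfer directly to a game, since the generator follows a discriminator that lags behind it.

\citet{balaji} overcame this difficulty for a one-hidden-layer ReLU generator and a linear discriminator. They diagonalize the GDA dynamics of the linearized model and bound the condition number of the eigenvectors. They then transfer the result to the true dynamics with a discrete Gr\"onwall inequality and a five-part induction. To verify the hypotheses of that argument, they use a weighted form of Gordon's inequality, the Gaussian Poincar\'e inequality, and a Jacobian perturbation lemma adapted from \citet{vanveen}.

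Another line of work analyzes games through Lyapunov functions under Polyak--{\L}ojasiewicz conditions \citep{yang,doan,rankawat}. The potential of \citet{yang} is a weighted sum of the primal gap and the suboptimality of the maximizing player. \citet{patel} use it to bound the path length of alternating GDA on wide networks with twice differentiable activations. These analyses rely on Lipschitz gradients, so they do not cover a ReLU generator. We know of no second proof of the theorem of Balaji et al.

In this paper we use the potential of Yang et al.\ with equal weights, and we replace smoothness by \emph{symmetry}. Each hidden unit enters the objective through a single scalar, its mean activation. As a result, the matrix that maps the discriminator to the change in the residual is exactly symmetric, even when a step crosses kinks of the ReLU. One quadratic form then shows that the step is a contraction.

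Several other ingredients have earlier sources. The residual recursion with an averaged Jacobian is from \citet{balaji}, as is the factorization of the Jacobian's Gram matrix at a single point. Negating a block row to pass between symmetric and nonsymmetric forms is standard for saddle point matrices \citep{benzi}. Counting activation changes by means of a margin is standard for wide networks \citep{du,allenzhu,oymak}. The union bound over small column submatrices appears in \citet{vanveen}, who obtain linear width for gradient descent with a single latent vector.

Our contributions are as follows.
\begin{itemize}
\item We give a short, self-contained proof of the main theorem of \citet{balaji}, under a weaker width condition (Theorem~\ref{thm:gda}).
\item We derive their two companion convergence results, for an optimal discriminator and for general nonlinear generators, in one paragraph each (Theorems~\ref{thm:gd} and~\ref{thm:general}).
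\end{itemize}

\section{Theoretical results}

\subsection{Problem formulation}

Fix data $x_1,\dots,x_n\in\R^m$ with mean $\bar x$. The generator is $z\mapsto V\phi(Wz)$, where $W\in\R^{k\times d}$ is trained, $V\in\R^{m\times k}$ is frozen, and $\phi(s)=\max(s,0)$ acts entrywise. The discriminator is $x\mapsto\langle u,x\rangle$. Given latent vectors $z_1,\dots,z_n\in\R^d$, the game is
\begin{equation}\label{eq:game}
\min_W\max_u\ \mathcal L(W,u):=\langle u,\bar x-f(W)\rangle-\tfrac12\|u\|^2,
\qquad f(W):=\frac1n\sum_{i=1}^nV\phi(Wz_i).
\end{equation}
With the convention $\phi'(s)=\mathbf 1_{\{s\ge0\}}$, simultaneous GDA is the iteration
\begin{equation}\label{eq:gda}
u_{t+1}=u_t+\mu\nabla_u\mathcal L(W_t,u_t),\qquad
W_{t+1}=W_t-\eta\nabla_W\mathcal L(W_t,u_t).
\end{equation}
The entries of $V$, $W_0$ and the $z_i$ are independent centered Gaussians with positive variances $\sigma_v^2$, $\sigma_w^2$ and $\sigma_z^2$, respectively. We write
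\[
\sigma:=\sigma_v\sigma_w\sigma_z,\qquad q:=\frac{d+(n-1)/\pi}{n}.
\]

\subsection{Results for one-hidden-layer generators and linear discriminators}

\begin{theorem}\label{thm:gda}
There are numerical constants $C,c>0$ with the following property. Suppose that
\begin{equation}\label{eq:width}
k\ge C\Big(m+\frac{\|\bar x\|}{\sigma\sqrt d}\Big).
\end{equation}
Run \eqref{eq:gda} from $W_0$ and $u_0=0$, with $0<\mu\le1$ and $\eta=\bar\eta\mu/(324\,kq\,\sigma_v^2\sigma_z^2)$, where $0<\bar\eta\le1$. Then, with probability at least
\begin{equation}\label{eq:prob}
1-4e^{-m/2}-4ke^{-cn}-(2k+1)e^{-d/200},
\end{equation}
the iterates converge to a global saddle point of \eqref{eq:game}, and for every $t\ge0$,
\begin{equation}\label{eq:rate}
\|f(W_t)-\bar x\|\le\sqrt2\,\big(1-10^{-5}\bar\eta\mu\big)^t\,\|f(W_0)-\bar x\|.
\end{equation}
\end{theorem}

This contains Theorem~2.1 of \citet{balaji}. That theorem uses the same step sizes and assumes
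\[
k\ge Cmd^4\log^3d\qquad\text{and}\qquad\|\bar x\|\le\sigma md^{5/2}\log^{3/2}d .
\]
It asserts \eqref{eq:rate} with $5$ in place of $\sqrt2$, and with failure probability at most
\[
(n+5)e^{-m/1500}+5ke^{-c_1n}+(2k+2)e^{-d/216}+ne^{-c_2md^3\log^2d}
\]
for some numerical constants $c_1,c_2$. For $d<100$ this quantity exceeds $1$, so there is nothing to prove. For $d\ge100$ their hypotheses imply \eqref{eq:width}, because $m+md^2\log^{3/2}d\le md^4\log^3d$. With $c_1=c$, our failure probability is smaller term by term.

When $\|\bar x\|\le\sigma m\sqrt d$, a width of $2Cm$ suffices. This is optimal up to the constant: if $k<m$, a nonzero $\bar x$ almost surely lies outside the range of $V$. As in the original theorem, the probability bound is informative only when $n$ and $d$ are at least of order $\log k$. We have not optimized the constants, and the proof takes $C=10^{30}$.

If the discriminator is optimized exactly at every step, training becomes gradient descent on $\frac12\|f(W)-\bar x\|^2$. The next statement contains Theorem~2.2 of \citet{balaji}.

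\begin{theorem}\label{thm:gd}
Assume \eqref{eq:width}. Run gradient descent on $\frac12\|f(W)-\bar x\|^2$ from $W_0$ with step size $\eta=2\bar\eta/(243\,kq\,\sigma_v^2\sigma_z^2)$, where $0<\bar\eta\le1$. With probability at least \eqref{eq:prob}, for every $t\ge0$,
\[
\|f(W_t)-\bar x\|\le\big(1-6\cdot10^{-5}\bar\eta\big)^t\,\|f(W_0)-\bar x\|.
\]
\end{theorem}

\subsection{Does the argument apply to other generators?}

In general the symmetry is only approximate, but a one-step contraction tolerates small errors. Let $\theta\mapsto f(\theta)\in\R^m$ be any map with a Jacobian $J$, in the sense that
\[
f(\theta')-f(\theta)=\int_0^1J\big(\theta+s(\theta'-\theta)\big)(\theta'-\theta)\,ds .
\]

\begin{theorem}\label{thm:general}
Run GDA on $\langle u,y-f(\theta)\rangle-\frac12\|u\|^2$ from any $(\theta_0,u_0)$. Put $\gamma=8/3$ and $E_t=(\|y-f(\theta_t)\|^2+\|u_t\|^2)^{1/2}$. Suppose that $J(\theta_0)J(\theta_0)^T\succeq\alpha^2I$ with $\alpha>0$, and that for some $\beta>0$,
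\[
\|J(\theta)\|\le\beta\quad\text{and}\quad\|J(\theta)-J(\theta_0)\|\le\frac{\alpha^2}{4\gamma\beta}
\qquad\text{whenever }\ \|\theta-\theta_0\|\le\frac{2\gamma\beta E_0}{\alpha^2}.
\]
If $0<\mu\le1$ and $0<\eta\le\mu/(8\beta^2)$, then $E_t\le\gamma(1-\eta\alpha^2/2)^tE_0$ for all $t\ge0$.
\end{theorem}

Up to the sign of $u$, this gives the convergence estimate in Theorems~2.3 and~A.4 of \citet{balaji}. Their Theorem~A.4 also records auxiliary bounds on the distance to the linearized trajectory and to the initialization, which we neither need nor reprove. Theorem~\ref{thm:general} is not used in the proof of Theorem~\ref{thm:gda}.

\section{Conclusion}

For a wide ReLU generator and a linear discriminator, every step of simultaneous GDA contracts the same explicit norm. This gives global convergence by a single induction, at a width proportional to the output dimension. The argument uses the linearity of the discriminator in its parameters, and it does not address discriminators with trained hidden layers.

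\begin{thebibliography}{99}

\bibitem[Allen-Zhu et~al.(2019)]{allenzhu}
Z.~Allen-Zhu, Y.~Li, and Z.~Song. A convergence theory for deep learning via over-parameterization. In \emph{ICML}, 2019.

\bibitem[Balaji et~al.(2021)]{balaji}
Y.~Balaji, M.~Sajedi, N.~M. Kalibhat, M.~Ding, D.~St\"oger, M.~Soltanolkotabi, and S.~Feizi. Understanding overparameterization in generative adversarial networks. In \emph{ICLR}, 2021. arXiv:2104.05605.

\bibitem[Benzi et~al.(2005)]{benzi}
M.~Benzi, G.~H. Golub, and J.~Liesen. Numerical solution of saddle point problems. \emph{Acta Numerica}, 14:1--137, 2005.

\bibitem[Chernoff(1952)]{chernoff}
H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem[Chizat et~al.(2019)]{chizat}
L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. In \emph{NeurIPS}, 2019.

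\bibitem[Davidson and Szarek(2001)]{ds}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~I, pages 317--366. North-Holland, 2001.

\bibitem[Doan(2021)]{doan}
T.~T. Doan. Convergence rates of two-time-scale gradient descent-ascent dynamics for solving nonconvex min-max problems. arXiv:2112.09579, 2021.

\bibitem[Du et~al.(2019)]{du}
S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. In \emph{ICLR}, 2019.

\bibitem[Goodfellow et~al.(2014)]{goodfellow}
I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair, A.~Courville, and Y.~Bengio. Generative adversarial nets. In \emph{NeurIPS}, 2014.

\bibitem[Oymak and Soltanolkotabi(2020)]{oymak}
S.~Oymak and M.~Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. \emph{IEEE Journal on Selected Areas in Information Theory}, 1(1):84--105, 2020.

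\bibitem[Patel and Vlatakis-Gkaragkounis(2025)]{patel}
D.~Patel and E.-V. Vlatakis-Gkaragkounis. Solving neural min-max games: The role of architecture, initialization \& dynamics. In \emph{NeurIPS}, 2025. arXiv:2512.00389.

\bibitem[Rankawat et~al.(2026)]{rankawat}
M.~Rankawat, M.~Muehlebach, S.~Lacoste-Julien, and D.~Scieur. From Lyapunov analysis to algorithm design in two-sided PL minimax optimization. In \emph{ICML}, 2026. arXiv:2612.29762.

\bibitem[Van~Veen et~al.(2018)]{vanveen}
D.~Van~Veen, A.~Jalal, M.~Soltanolkotabi, E.~Price, S.~Vishwanath, and A.~G. Dimakis. Compressed sensing with deep image prior and learned regularization. arXiv:1806.06438, 2018.

\bibitem[Yang et~al.(2020)]{yang}
J.~Yang, N.~Kiyavash, and N.~He. Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems. arXiv:2002.09621, 2020.

\end{thebibliography}

\appendix
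\bigskip
\noindent{\Large\bf Appendix}

\section{Proofs}

Section~\ref{sec:contraction} shows that a GDA step driven by a small positive definite matrix is a contraction. Section~\ref{sec:prelim} identifies this matrix for the ReLU generator. Section~\ref{sec:lemmas} states two lemmas that bound it near the initialization, with proofs in Appendix~\ref{sec:aux}. The theorems are proved in Sections~\ref{sec:main}--\ref{sec:general}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The columns of $V$ are $v_\ell$, and $V_S$ is the submatrix with columns in $S$. The rows of $W$ and $W_t$ are $w_\ell$ and $w_{\ell,t}$. The matrix $Z\in\R^{n\times d}$ has rows $z_i$, and $P$ is the orthogonal projection onto their span. Put
\[
p:=\min(n,d),\qquad \kappa:=d/p=\max(1,d/n).
\]
Since $\max(1/\pi,\,d/n)\le q\le d/n+1/\pi$, we have
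\begin{equation}\label{eq:kq}
3/4\le\kappa/q\le\pi .
\end{equation}

\subsection{Analysis of GDA: a one-step contraction}\label{sec:contraction}

For $r,u\in\R^m$ define the norm
\[
\Phi(r,u):=\big(\|r\|^2+\|r-u\|^2\big)^{1/2}.
\]
Note that $\|r\|\le\Phi(r,u)$ and $\|u\|\le\sqrt2\,\Phi(r,u)$.

\begin{lemma}\label{lem:contract}
Let $0<\mu\le1$ and $a>0$, and let $K$ be symmetric with $aI\preceq K\preceq\frac\mu4I$. If $r^+=r-Ku$ and $u^+=u+\mu(r-u)$, then
\[
\Phi(r^+,u^+)\le(1-a+a^2)\,\Phi(r,u)\le(1-a/2)\,\Phi(r,u).
\]
\end{lemma}

\begin{proof}
Direct substitution gives
\[
\begin{bmatrix}r^+\\u^+-r^+\end{bmatrix}=A\begin{bmatrix}r\\r-u\end{bmatrix},
\qquad A:=\begin{bmatrix}I-K&K\\K&-(1-\mu)I-K\end{bmatrix}.
\]
Since $A$ is symmetric, its norm is the largest absolute value of its quadratic form
\[
Q(x,y)=\|x\|^2-(1-\mu)\|y\|^2-\langle x-y,K(x-y)\rangle
\]
on the sphere $\|x\|^2+\|y\|^2=1$. There $\|x-y\|^2\le2$, so $Q\ge-(1-\mu)-\mu/2\ge-(1-a)$. In the other direction,
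\[
Q\le\|x\|^2-a\|x-y\|^2=1-a+a^2\|x\|^2-\|ax-y\|^2\le1-a+a^2 .
\]
Finally, $a^2\le a/2$ because $a\le1/4$.
\end{proof}

\subsection{Preliminaries for the one-hidden-layer generator}\label{sec:prelim}

Divide $V$, $W$ and the $z_i$ by $\sigma_v$, $\sigma_w$ and $\sigma_z$, and divide $\bar x$ and $u$ by $\sigma$. This preserves the iteration, with $\eta$ replaced by $\eta\sigma_v^2\sigma_z^2$. We may therefore assume $\sigma_v=\sigma_w=\sigma_z=1$. We will take $c\le1/200$, so we may also assume $n,d\ge100$, as otherwise \eqref{eq:prob} is negative.

The mean activation of a unit with weights $w$, and its gradient, are
\[
g(w):=\frac1n\sum_{i=1}^n\phi(\langle w,z_i\rangle),\qquad \nabla g(w):=\frac1nZ^T\phi'(Zw).
\]
Thus $f(W)=\sum_\ell g(w_\ell)v_\ell$. In terms of the residual $r_t:=\bar x-f(W_t)$, GDA reads
\begin{equation}\label{eq:rows}
u_{t+1}=u_t+\mu(r_t-u_t),\qquad
w_{\ell,t+1}=w_{\ell,t}+\eta\langle v_\ell,u_t\rangle\nabla g(w_{\ell,t}).
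\end{equation}
For two weight matrices $W,W'$, define the symmetric matrix
\[
H(W,W'):=\sum_{\ell=1}^kD_\ell\,v_\ell v_\ell^T,\qquad
D_\ell:=\Big\langle\nabla g(w_\ell),\int_0^1\nabla g\big(w_\ell+s(w'_\ell-w_\ell)\big)\,ds\Big\rangle .
\]
The identity $\phi(b')-\phi(b)=(b'-b)\int_0^1\phi'(b+s(b'-b))\,ds$ holds for all real $b,b'$. With $(W,W')=(W_t,W_{t+1})$ it gives $g(w_{\ell,t+1})-g(w_{\ell,t})=\eta\langle v_\ell,u_t\rangle D_\ell$. Multiplying by $v_\ell$ and summing, we obtain the exact recursion
\begin{equation}\label{eq:exact}
r_{t+1}=r_t-\eta H(W_t,W_{t+1})\,u_t .
\end{equation}

\subsection{Lemmas on the initialization and the spectrum of $H$}\label{sec:lemmas}

Fix $\delta:=10^{-4}$ and $\varepsilon:=10^{-6}$. All of the probability in the proof is in the first lemma.

\begin{lemma}[Initialization]\label{lem:init}
Let $n,d\ge100$ and $k\ge40000\,m$. For a numerical constant $0<c\le1/200$, the following hold together with probability at least \eqref{eq:prob}.
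\begin{enumerate}
\item[(a)] $\|Z\|\le3\sqrt{\kappa n}$. In particular, $\|\nabla g(w)\|\le3\sqrt\kappa$ for all $w\in\R^d$.
\item[(b)] $\frac k2I\preceq VV^T\preceq2kI$, and $\|V_S\|\le\sqrt k/40$ whenever $|S|\le\varepsilon k$.
\item[(c)] Every row $w$ of $W_0$ satisfies $\|Pw\|\le1.2\sqrt p$ and $0.3\sqrt d\le g(w)\le\sqrt d$, and has at most $\delta n$ indices $i$ with $|\langle w,z_i\rangle|\le\delta\sqrt d/2$.
\item[(d)] $\|f(W_0)\|\le3\sqrt{mkd}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Spectrum of $H$]\label{lem:H}
Assume (a)--(c), and put $R:=\delta^2\sqrt{\varepsilon kp/2}$. If $\|W-W_0\|_F\le R$ and $\|W'-W_0\|_F\le R$, then
\[
\frac{\kappa k}{100}\,I\preceq H(W,W')\preceq18\,\kappa k\,I .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:gda}}\label{sec:main}

Take $C=10^{30}$ and work on the event of Lemma~\ref{lem:init}. Put $a:=\eta\kappa k/100$. Since $\eta=\bar\eta\mu/(324kq)$, the bounds \eqref{eq:kq} give
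\begin{equation}\label{eq:steps}
\frac a2\ge\frac{\bar\eta\mu}{86400}\ge10^{-5}\bar\eta\mu,\qquad
18\,\eta\kappa k\le\frac{\pi\mu}{18}\le\frac\mu4 .
\end{equation}
Let $\Phi_t:=\Phi(r_t,u_t)$, so that $\Phi_0=\sqrt2\,\|r_0\|$. By (d) and \eqref{eq:width},
\[
\|r_0\|\le\|\bar x\|+3\sqrt{mkd}\le4k\sqrt{d/C}.
\]

We show by induction that $\Phi_t\le(1-a/2)^t\Phi_0$. The case $t=0$ is trivial, so suppose the bound holds at all times $j\le t$. By \eqref{eq:rows}, (a) and (b),
\[
\|W_{j+1}-W_j\|_F\le3\eta\sqrt\kappa\,\|V^Tu_j\|\le6\eta\sqrt{\kappa k}\,\Phi_j .
\]
Summing the geometric series and using $d=\kappa p$, we get
\begin{equation}\label{eq:path}
\sum_{j=0}^t\|W_{j+1}-W_j\|_F\le\frac{12\eta\sqrt{\kappa k}\,\Phi_0}{a}
=\frac{1200\sqrt2\,\|r_0\|}{\sqrt{\kappa k}}\le6800\sqrt{\frac{kp}{C}}\le R .
\end{equation}
Hence Lemma~\ref{lem:H} applies to $W_t$ and $W_{t+1}$. By \eqref{eq:steps}, the matrix $K=\eta H(W_t,W_{t+1})$ satisfies $aI\preceq K\preceq\frac\mu4I$. Now \eqref{eq:rows}, \eqref{eq:exact} and Lemma~\ref{lem:contract} give $\Phi_{t+1}\le(1-a/2)\Phi_t$, which completes the induction.

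Since $\|r_t\|\le\Phi_t$, the estimate \eqref{eq:rate} follows from \eqref{eq:steps}. Moreover $u_t\to0$, and by \eqref{eq:path} $W_t$ has a limit $W_*$, for which $f(W_*)=\bar x$. The point $(W_*,0)$ is a global saddle point, because $\mathcal L(W_*,u)\le0=\mathcal L(W,0)$ for all $W$ and $u$. \qed

\subsection{Proof of Theorem~\ref{thm:gd}}

Work on the same event. Gradient descent is the weight update in \eqref{eq:rows} with $u_t=r_t$. Thus $\Phi_t=\|r_t\|$, and \eqref{eq:exact} becomes $r_{t+1}=(I-\eta H(W_t,W_{t+1}))r_t$. With $a=\eta\kappa k/100$, the bounds \eqref{eq:kq} give $a\ge6\cdot10^{-5}\bar\eta$ and $18\eta\kappa k\le36\pi/243<1$. Suppose that $\|r_j\|\le(1-a)^j\|r_0\|$ for $j\le t$. The path length is then at most $R$, as in \eqref{eq:path}, and Lemma~\ref{lem:H} yields $\|r_{t+1}\|\le(1-a)\|r_t\|$. The claim follows by induction. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:general}

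Put $r_t=y-f(\theta_t)$, $\Phi_t=\Phi(r_t,u_t)$, $J_t=J(\theta_t)$ and $a=\eta\alpha^2\le1/8$. The quadratic form $\Phi^2$ has eigenvalues $(3\pm\sqrt5)/2\in[1/\gamma,\gamma]$. So it suffices to prove $\Phi_t\le(1-a/2)^t\Phi_0$. Suppose this holds at all times $j\le t$. Then $\|u_j\|\le\gamma(1-a/2)^jE_0$, and
\[
\sum_{j=0}^t\|\theta_{j+1}-\theta_j\|\le\eta\beta\sum_{j=0}^t\|u_j\|\le\frac{2\gamma\beta E_0}{\alpha^2}.
\]
Here the bound $\|J_j\|\le\beta$ is justified at each step by the preceding partial sum. Let $\bar J$ be the average of $J$ over the segment from $\theta_t$ to $\theta_{t+1}$. Then $r_{t+1}=r_t-\eta J_0J_0^Tu_t+\Delta$, where
\[
\Delta=\eta\big(J_0J_0^T-\bar JJ_t^T\big)u_t,\qquad
\|\Delta\|\le2\eta\beta\,\frac{\alpha^2}{4\gamma\beta}\,\|u_t\|=\frac{a}{2\gamma}\|u_t\| .
\]
Thus $\Phi(\Delta,0)=\sqrt2\,\|\Delta\|\le\frac38a\,\Phi_t$. Lemma~\ref{lem:contract} with $K=\eta J_0J_0^T$ and the triangle inequality give
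\[
\Phi_{t+1}\le\big(1-a+a^2+\tfrac38a\big)\Phi_t\le(1-a/2)\,\Phi_t ,
\]
which completes the induction. \qed

\section{Proofs of the auxiliary lemmas}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:init}}

We use two standard facts.
\begin{enumerate}
\item[(G)] \citep[Theorem~II.13]{ds} Let $G$ be an $N\times M$ matrix of independent standard Gaussians, and let $s\ge0$. Each of the inequalities
\[
\max_{\|x\|=1}\|Gx\|\le\sqrt N+\sqrt M+s,\qquad \min_{\|x\|=1}\|Gx\|\ge\sqrt N-\sqrt M-s
\]
fails with probability at most $e^{-s^2/2}$. The case $M=1$ bounds the length of a Gaussian vector.
\item[(C)] \citep{chernoff} Let $X_1,\dots,X_n$ be i.i.d.\ with $\mathbb Ee^{|X_1|}<\infty$, and let $b>\mathbb EX_1$. Then $\mathbb P(\frac1n\sum_iX_i\ge b)\le e^{-cn}$, where $c>0$ depends only on $b$ and the law of $X_1$.
\end{enumerate}

\noindent\textbf{(a)} Apply (G) with $s^2=\max(n,d)=\kappa n$. The failure probability is at most $e^{-d/2}$. The gradient bound follows from $\|\phi'(Zw)\|\le\sqrt n$.

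\medskip\noindent\textbf{(b)} Apply (G) with $s=\sqrt k/100$ to $V^T$ and to every $V_S$, noting that $\sqrt m\le\sqrt k/200$. This puts the singular values of $V$ within $0.015\sqrt k$ of $\sqrt k$, and gives $\|V_S\|\le0.016\sqrt k$. There are at most $(e/\varepsilon)^{\varepsilon k}\le e^{k/40000}$ sets $S$. The failure probability is therefore at most $(2+e^{k/40000})e^{-k/20000}\le3e^{-m}$.

\medskip\noindent\textbf{(c)} Fix a row $w$. By (G) with $s=\sqrt d/10\ge1$, we have $0.8\sqrt d\le\|w\|\le1.2\sqrt d$ except with probability $2e^{-d/200}$. This bounds $\|Pw\|$ if $n\ge d$. If $n<d$, then given $Z$ the vector $Pw$ is a standard Gaussian in an $n$-dimensional subspace. In the same way, $\|Pw\|\le1.2\sqrt n$ except with probability $e^{-n/200}$.

Given $w$, the variables $\xi_i=\langle w,z_i\rangle/\|w\|$ are independent standard Gaussians. They satisfy $\mathbb E\phi(\xi_i)=1/\sqrt{2\pi}\in(\frac38,\frac12)$ and $\mathbb P(|\xi_i|\le\delta)\le0.8\,\delta$. By three applications of (C),
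\[
\frac38\le\frac1n\sum_i\phi(\xi_i)=\frac{g(w)}{\|w\|}\le\frac12
\qquad\text{and}\qquad\#\{i:|\xi_i|\le\delta\}\le\delta n
\]
except with probability $3e^{-cn}$, for a numerical $0<c\le1/200$. Together with the bounds on $\|w\|$, these give the remaining claims for this row. Over all rows, the failure probability is at most $k(2e^{-d/200}+4e^{-cn})$.

\medskip\noindent\textbf{(d)} We have $f(W_0)=Vh$, where $h=(g(w_{\ell,0}))_{\ell\le k}$ is independent of $V$. Given $h$, the vector $Vh$ is $\|h\|$ times a standard Gaussian in $\R^m$. By (G) with $s=\sqrt m$, we have $\|Vh\|\le3\sqrt m\,\|h\|$ except with probability $e^{-m/2}$. When (c) holds, $\|h\|\le\sqrt{kd}$.

\medskip\noindent Adding the four failure probabilities gives \eqref{eq:prob}. \qed

\subsection{Proof of Lemma~\ref{lem:H}}

Let $w$ be a row of $W_0$, and put $\rho:=\delta^2\sqrt p$.

\medskip\noindent\textbf{Step 1: The gradient at $w$ is large.}
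Since $\phi(s)=s\phi'(s)$ and $\nabla g(w)$ lies in the span of the $z_i$, we have $g(w)=\langle\nabla g(w),w\rangle=\langle\nabla g(w),Pw\rangle$. By (c),
\[
\|\nabla g(w)\|\ge\frac{0.3\sqrt d}{1.2\sqrt p}=\frac{\sqrt\kappa}4 .
\]

\noindent\textbf{Step 2: The gradient changes little within distance $\rho$ of $w$.}
Let $\|w'-w\|\le\rho$. If $\phi'(\langle w',z_i\rangle)\ne\phi'(\langle w,z_i\rangle)$, then $|\langle w'-w,z_i\rangle|\ge|\langle w,z_i\rangle|$. By (c) and (a), the number of such indices is at most
\[
\delta n+\frac{\|Z(w'-w)\|^2}{\delta^2d/4}\le\delta n+36\,\delta^2n\le2\delta n .
\]
Therefore
\[
\|\nabla g(w')-\nabla g(w)\|\le\frac{\|Z\|}{n}\sqrt{2\delta n}\le3\sqrt{2\delta\kappa}\le\frac{\sqrt\kappa}{20}.
\]

\noindent\textbf{Step 3: Few units move farther than $\rho$.}
Let $S$ be the set of $\ell$ for which $w_\ell$ or $w'_\ell$ is farther than $\rho$ from $w_{\ell,0}$. Then $|S|\le2R^2/\rho^2=\varepsilon k$.

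For $\ell\notin S$, the whole segment from $w_\ell$ to $w'_\ell$ is within $\rho$ of $w_{\ell,0}$. By Steps~1 and~2, $D_\ell=\langle b,b'\rangle$ for two vectors $b,b'$ in a ball of radius $\sqrt\kappa/20$ whose center has norm at least $\sqrt\kappa/4$. Hence
\[
D_\ell=\Big\|\frac{b+b'}2\Big\|^2-\Big\|\frac{b-b'}2\Big\|^2\ge\frac\kappa{25}-\frac\kappa{400}\ge\frac\kappa{30}.
\]
For every $\ell$, (a) gives $|D_\ell|\le9\kappa$. By (b), we conclude that $H(W,W')\preceq9\kappa VV^T\preceq18\kappa kI$ and
\[
H(W,W')\succeq\frac\kappa{30}VV^T-10\kappa\,V_SV_S^T
\succeq\Big(\frac1{60}-\frac1{160}\Big)\kappa k\,I\succeq\frac{\kappa k}{100}\,I .
\]
This proves the lemma. \qed

\end{document}
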